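# LOCAL FORMULATIONS OF PLAUSIBLE OPTIMA: A CLASSIFICATION FOR DERIVATIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible optima for Lipschitz or convex objectives are computed by programs whose constraints compare solutions two at a time. We determine how far this property extends, in dimension $d\ge2$, among function spaces that confine the $p$th derivative to a closed convex set. The set must have nonempty interior and must bound the derivative, on at least one side, along each of $d$ independent directions. Conditions on the values and derivatives at a bounded number of points decide interpolation exactly if and only if either $p=1$, or $p=2$ and the set is given by one lower and one upper quadratic bound, each imposed on a subspace. Pairs then suffice. In every other case, and for every $r$, there is a screening problem in which plausible optima eventually eliminate a solution that all formulations built from $r$-point conditions retain with high probability.

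## 1 INTRODUCTION

Plausible screening discards a feasible solution of a simulation optimization problem when no function in a known space both fits the simulation output and is minimized at that solution (Plumlee and Nelson 2018; Eckman et al. 2022; Zhao et al. 2025). Its confidence guarantee holds for any function space. Computing it, however, requires a finite description of the data that the space can interpolate. For Lipschitz and convex functions, Plumlee and Nelson attach a value, and if needed a gradient, to each solution and impose constraints on pairs of solutions. Their Remark 4 asks which other spaces lead to tractable formulations.

Many spaces would be useful. A modeler may know that the objective is convex in each staffing level separately, that it is both convex and submodular, or that some of its second or third derivatives are bounded. Each statement confines a derivative of some order $p$ to a convex set. This article decides which spaces of this kind have exact formulations of the same type. We assume that $d\ge2$, that the set is closed with nonempty interior, and that it gives at least a one-sided bound along $d$ independent directions.

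Every first-order space has such a formulation. At second order, the only spaces that do are those we call *bands*. They include the convex, strongly convex, Euclidean smooth and convex–concave functions. No space of order three or more has one. The negative statements allow constraints of arbitrary form, on any fixed number of solutions, using any number of derivatives at each.

The positive cases are essentially known. The first-order construction is due to McShane (1934). Wells (1973) and Le Gruyer (2009) treated functions with Lipschitz gradient in the Euclidean norm. Taylor et al. (2017) treated smooth strongly convex functions and made pairwise conditions the basis of exact worst-case analysis of algorithms. That literature has since sought conditions for other spaces. Rubbens and Hendrickx (2024) study when a proposed pairwise condition is exact, and Zoll and Grimmer (2026) obtain conditions for inexactly smooth functions that are exact up to a constant. Our contribution is the converse to the classical positive results.

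Negative results have been obtained for particular spaces. Boundedly many points determine the best smoothness norm of an interpolant up to a constant factor (Whitney 1934; Fefferman 2005). Fefferman and Klartag (2009) showed that, for certain $C^2$ norms in the plane, this factor cannot be brought near one. Cibulka et al. (2015) showed that boundedly many values do not decide three-monotone interpolation on the line. Closest in spirit are the converses to Kirszbraun's theorem on extending contractions (Schönbeck 1966). We know of no earlier classification for constraints on second or higher derivatives.

Our proof reduces a general convex constraint to one or two linear differential inequalities. For these we construct data that are inconsistent as a whole but consistent at any $r$ points. Section 2 gives the setting, Section 3 the results, and Section 4 a small example. Section 5 builds the inconsistent data, Section 6 completes the proofs, and Section 7 discusses what remains open.

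## 2 SETTING AND GOALS

Let $\mathscr X\subset\mathbb R^d$ be a finite set of feasible solutions. The objective $\mu$, to be minimized, belongs to a known space $\mathscr M$. Each solution $x_k$ in the experimental set $\{x_1,\dots,x_K\}\subseteq\mathscr X$ receives $n_k\ge2$ independent normal replications with positive variance. Their sample mean and variance are $\widehat\mu_k$ and $\widehat\sigma_k^2$. Let $\mathsf M(x_0)$ contain the members of $\mathscr M$ whose minimum over $\mathscr X$ is attained at $x_0$, and put

$$L(x_0)=\inf_{m\in\mathsf M(x_0)}\ \sum_{k=1}^K\frac{n_k}{\widehat\sigma_k^2}\bigl(m(x_k)-\widehat\mu_k\bigr)^2.\tag{1}$$

The solution $x_0$ is a plausible optimum if $L(x_0)\le\mathsf L$. The cutoff $\mathsf L$ is the $1-\alpha$ quantile of the sum in (1) at $m=\mu$, which is a sum of independent $F_{1,n_k-1}$ variables.

Let $\mathscr H_p$ be the space of real homogeneous polynomials of degree $p\ge1$ on $\mathbb R^d$. "Smooth" means infinitely differentiable. We identify the derivative $D^pm(x)$ with the polynomial $v\mapsto\partial_v^pm(x)$ in $\mathscr H_p$.

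**Definition 1** For a closed convex set $\Omega\subseteq\mathscr H_p$, the space $\mathscr M_\Omega$ consists of the continuous $m:\mathbb R^d\to\mathbb R$ such that $D^p(m*\rho)(x)\in\Omega$ for every $x$ and every smooth, compactly supported probability density $\rho$.

A smooth function belongs to $\mathscr M_\Omega$ exactly when its $p$th derivative lies in $\Omega$ everywhere. The space is convex and is unchanged by adding polynomials of degree below $p$. A ball in $\mathscr H_1$ gives Lipschitz functions, and the nonnegative forms in $\mathscr H_2$ give convex functions.

**Assumption 1** The set $\Omega$ is closed and convex and has nonempty interior. There is a basis $v_1,\dots,v_d$ of $\mathbb R^d$ such that each map $T\mapsto T(v_i)$ is bounded above or bounded below on $\Omega$.

The interior condition excludes differential equations. The bounds ensure that a fine grid of values nearly determines the function. Every compact convex set with nonempty interior qualifies.

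**Definition 2** The space $\mathscr M_\Omega$ is *$r$-local* if the following holds for every finite $\mathscr X$ and every smooth $g$. Suppose that at any $r$ or fewer points of $\mathscr X$, some smooth member of $\mathscr M_\Omega$ has the same derivatives as $g$ of orders $0,\dots,p-1$. Then some member of $\mathscr M_\Omega$ equals $g$ on $\mathscr X$.

**Definition 3** An *$r$-point formulation* of (1) has a block of variables for each $x\in\mathscr X$, representing a value $m_x$ and finitely many derivatives at $x$. It minimizes the sum in (1) subject to $m_{x_0}\le m_x$ for $x\in\mathscr X$ and to any collection of further constraints. Each further constraint involves at most $r$ blocks and is satisfied by every smooth member of $\mathscr M$.

The programs of Plumlee and Nelson are 2-point formulations from which unneeded blocks have been removed. Our goal is to identify the $r$-local spaces and to show what $r$-point formulations lose in the others.

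## 3 LOCAL FUNCTION SPACES

**Definition 4** A *band* is a set
$$\Omega=\{T\in\mathscr H_2:\ T\ge A\text{ on }V,\ \ T\le B\text{ on }W\},$$
where $V$ and $W$ are subspaces with $V+W=\mathbb R^d$, the quadratic forms $A$ and $B$ are defined on $V$ and $W$, and $B-A$ is positive definite on $V\cap W$.

**Theorem 1** Suppose $d\ge2$ and Assumption 1 holds. The following are equivalent:

1. $\mathscr M_\Omega$ is $r$-local for some finite $r$.
2. $\mathscr M_\Omega$ is 2-local.
3. Either $p=1$, or $p=2$ and $\Omega$ is a band.

For a band the pairwise conditions are explicit. Choose linear coordinates $x=(y,u,z)$ in which $V=\{z=0\}$, $W=\{y=0\}$ and $B-A=\|u\|^2$ on $V\cap W$. Put $Q(x)=A(y,u)+B(u,z)-B(u,0)$. Then $m\in\mathscr M_\Omega$ exactly when the continuous function $f=m-Q/2$ is convex in $(y,u)$ and $f-\|u\|^2/2$ is concave in $(u,z)$. The next result combines the conditions of Taylor et al. (2017) with those for convex–concave functions.

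**Theorem 2** Suppose $\Omega$ is a band, and write the feasible solutions as $x_i=(y_i,u_i,z_i)$. Numbers $m_i$ are the values of a member of $\mathscr M_\Omega$ if and only if there are vectors $(\xi_i,\eta_i,\zeta_i)$ such that, with $f_i=m_i-Q(x_i)/2$,

$$f_i+\xi_i^\top(y_j-y_i)+\eta_i^\top(u_j-u_i)+\tfrac12\|\eta_i-\eta_j\|^2\le f_j+\zeta_j^\top(z_i-z_j)\quad\text{for all }i,j.\tag{2}$$

For a smooth member $m$, the gradients of $m-Q/2$ satisfy (2). Thus $L(x_0)$ is the value of a 2-point formulation with convex quadratic constraints.

*Proof of Theorem 2.* Let $f=m-Q/2$ for a smooth member $m$. Convexity and concavity give, for every $u$,
$$f_i+\xi_i^\top(y_j-y_i)+\eta_i^\top(u-u_i)\le f(y_j,u,z_i)\le f_j+\eta_j^\top(u-u_j)+\zeta_j^\top(z_i-z_j)+\tfrac12\|u-u_j\|^2.$$
Taking $u=u_j+\eta_i-\eta_j$ yields (2). For a nonsmooth member, mollify and pass to a subsequence. The gradients stay bounded because $f$ is continuous and is convex or concave in each coordinate.

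Conversely, assume (2) and let $c\ge\max_j\|\zeta_j\|$. For a probability vector $\theta$, write $\bar\eta=\sum\theta_i\eta_i$ and $\bar z=\sum\theta_iz_i$. Define
$$f(y,u,z)=\max_\theta\Big\{\sum_i\theta_i\big[f_i+\xi_i^\top(y-y_i)+\eta_i^\top(u-u_i)+\tfrac12\|\eta_i\|^2\big]-\tfrac12\|\bar\eta\|^2-c\|z-\bar z\|\Big\}.$$
This function is continuous and is convex in $(y,u)$. After $\|u\|^2/2$ is subtracted, the expression in braces is jointly concave in $(\theta,u,z)$. Hence $f-\|u\|^2/2$ is concave in $(u,z)$. At $x_j$, condition (2) bounds the expression by
$$f_j+\zeta_j^\top(\bar z-z_j)-c\|\bar z-z_j\|-\tfrac12\|\bar\eta-\eta_j\|^2\le f_j,$$
and $\theta_j=1$ attains $f_j$. □

For the nonlocal spaces, the failure changes screening decisions even when the function space is correctly specified.

**Theorem 3** Suppose $d\ge2$ and Assumption 1 holds. Suppose also that $p\ge3$, or that $p=2$ and $\Omega$ is not a band. For every $r$ there are a finite $\mathscr X$, an objective $\mu\in\mathscr M_\Omega$, an experimental set containing all but one feasible solution, and a suboptimal $x_0\in\mathscr X$ such that:

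1. $\mathbb P(L(x_0)\le\mathsf L)\to0$ as $\min_kn_k\to\infty$.
2. At all sample sizes, every $r$-point formulation for $x_0$ has value at most $\mathsf L$ with probability at least $1-\alpha$.

Theorems 1 and 3 are proved in Section 6.

**Corollary 1** For $d\ge2$, none of the following spaces is $r$-local for any $r$, and Theorem 3 applies to each.

(a) Convex functions whose gradient is $c$-Lipschitz with respect to a norm that does not come from an inner product, where $c>0$.

(b) Any space given by a closed convex cone $\Omega\subset\mathscr H_2$ with nonempty interior that forces convexity in each coordinate, except the convex functions themselves. Examples are the separately convex, the directionally convex and the convex submodular functions.

(c) Functions whose $p$th derivative is at most $c>0$ in a given norm, where $p\ge3$. This includes functions with $c$-Lipschitz Hessian.

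*Proof of Corollary 1.* In (a), $\Omega=\{T:0\le T(v)\le c\|v\|^2\text{ for all }v\}$. It contains $c\ell^2$ for every linear form $\ell$ of dual norm one, so $\sup_{T\in\Omega}T(v)=c\|v\|^2$. For a compact band this supremum is the quadratic form $B$.

In (b), suppose $\Omega$ is a band. Then $V=\mathbb R^d$, since otherwise we could subtract arbitrarily large multiples of $\ell^2$ for a nonzero $\ell$ vanishing on $V$. Because $\Omega$ is a cone, it follows that $A=0$ and $W=\{0\}$, which gives the convex functions. Part (c) is immediate. □

## 4 ILLUSTRATION

Consider functions on the plane that are convex in each coordinate. Suppose the means at $(0,-1)$, $(0,1)$ and $(1,0)$ are known to be $1/2$, $3/2$ and $2$. The only other feasible solution is $x_0=(2,0)$. Vertical convexity gives $m(0,0)\le1$. Horizontal convexity then gives $m(x_0)\ge3$, so $x_0$ is not optimal.

No pairwise constraint detects this. Assign the affine function $1+x^{(2)}/2$ near $(0,\pm1)$, and the affine function $4-2x^{(1)}$ near $(1,0)$ and $x_0$, where superscripts denote coordinates. This assignment fits the data and makes $x_0$ optimal. A pair on a common axis is matched by one affine function. For any other pair, match the assignment with a smooth compactly supported function and add a large multiple of $\ell^2$, where $\ell$ is a nonzero affine function vanishing at both points. The result is separately convex and has the required values and gradients.

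The inference that eliminates $x_0$ passes through the origin, where the formulation has no variables. For larger $r$ we will pass it along a staircase of such points.

## 5 OBSTRUCTIONS

In this section $\Omega$ is any closed convex set with nonempty interior. Call a smooth $f$ *strict* if $D^pf$ takes its values in a compact subset of $\operatorname{int}\Omega$. Call a smooth $g$ *$r$-consistent on $Z$* if, for any $r$ or fewer points of $Z$, some strict function coincides with $g$ on a neighborhood of those points.

**Definition 5** An *$r$-obstruction* for $\Omega$ is a smooth function $g$ together with a compactly supported distribution $\lambda$, such that $g$ is $r$-consistent on $\operatorname{supp}\lambda$ and
$$\lambda(g)<\inf\{\lambda(f):f\in\mathscr M_\Omega\text{ smooth}\}.\tag{3}$$

As $f$ ranges over the strict functions, the open sets $(\operatorname{int}\{f=g\})^r$ cover the compact set $(\operatorname{supp}\lambda)^r$. Finitely many strict functions therefore suffice, and they establish $r$-consistency on a whole neighborhood of $\operatorname{supp}\lambda$. Obstructions transfer under linear changes of coordinates, translations of $\Omega$, and the map $\Omega\mapsto-\Omega$.

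### 5.1 Reduction to Cones

Pair $\mathscr H_p$ with itself by $\langle P,T\rangle=P(\partial)T/p!$, so that $\langle P,D^pf(x)\rangle=P(\partial)f(x)$. Write $v^p$ for the polynomial $\xi\mapsto(v^\top\xi)^p$. Then $\langle v^p,T\rangle=T(v)$. We call $\pm v^p$ a *signed power*.

For a cone $F$, let $F^*=\{T:\langle P,T\rangle\ge0\text{ for all }P\in F\}$. The normal cone of $\Omega$ at $T_0$ is
$$N=\{P:\langle P,T-T_0\rangle\ge0\text{ for all }T\in\Omega\}.$$
It is closed and pointed, and $N^*$ is the tangent cone at $T_0$.

**Lemma 1** If $F$ is a face of a normal cone of $\Omega$ and $F^*$ has an $r$-obstruction, then so does $\Omega$.

*Proof.* First suppose the tangent cone $C$ at $T_0$ has an obstruction $(g,\lambda)$. Since $C$ is a cone, the infimum in (3) is zero. The $p$th derivatives of the finitely many strict functions involved lie in a compact subset of
$$\operatorname{int}C=\bigcup_{t>0}t(\operatorname{int}\Omega-T_0).$$
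This is an increasing union of open sets. For small $\varepsilon>0$, the function $T_0/p!+\varepsilon g$ is therefore $r$-consistent for $\Omega$ on $\operatorname{supp}\lambda$. It satisfies (3) because $f-T_0/p!\in\mathscr M_C$ whenever $f\in\mathscr M_\Omega$.

The tangent cone of $N^*$ at $T$ is $(N\cap T^\perp)^*$, and every face of $N$ is reached by a finite chain of exposed faces. Repeating the first step proves the lemma. □

The next lemma is the standard logarithmic cutoff.

**Lemma 2** Let $f$ be strict and $g$ smooth. Suppose that at each point of a finite set $Y$ their derivatives of order below $p$ agree and $D^pg\in\operatorname{int}\Omega$. Then some strict function coincides with $g$ near $Y$.

*Proof.* Treat one point at a time, taken as the origin. Let $\chi(x)=\theta(n^{-1}\log\|x\|)$, where $\theta:\mathbb R\to[0,1]$ is smooth, equals one below $-2$ and equals zero above $-1$. For $1\le j\le p$ we have $\|D^j\chi\|=O(n^{-1}\|x\|^{-j})$ and $\|D^{p-j}(g-f)\|=O(\|x\|^j)$. Hence
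$$D^p\bigl(f+\chi(g-f)\bigr)=(1-\chi)D^pf+\chi D^pg+O(1/n).$$
The function $f$ is altered only where $\|x\|\le e^{-n}$, so the new function is strict for large $n$. □

For the rest of this section, consider a cone $C=\{T:\langle P_i,T\rangle\ge0\text{ for all }i\}$ defined by one or two linearly independent $P_i$. Fix $h\in\mathscr H_p$ with $P_i(\partial)h=1$ for each $i$.

A *certificate* on a finite set $Y$ is a functional $\lambda(f)=\sum_{y\in Y}Q_y(\partial)f(y)$, with $\deg Q_y<p$, for which there are finite nonnegative measures $w_i$ satisfying
$$\lambda(f)=\sum_i\int P_i(\partial)f\,dw_i\tag{4}$$
for all smooth compactly supported $f$. By dilated cutoffs and dominated convergence, (4) extends to smooth $f$ with bounded $D^pf$. In particular, $\lambda(h)$ is the total mass of the measures. If the measures have compact support, (4) holds for all smooth $f$.

**Lemma 3** Suppose $g$ is smooth and $\lambda(g)\ge0$ for every certificate on $Y$. For each $\delta>0$, some function that is strict for $C$ agrees with $g+\delta h$ on $Y$ in all derivatives of order below $p$.

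*Proof.* Consider the smooth compactly supported $f$ with $P_i(\partial)f\ge-\delta/2$ for each $i$. Their derivatives of order below $p$ on $Y$ form a convex set $E$ with zero in its interior. If the derivatives of $g$ lie in $E$, then the corresponding $f+\delta h$ is the required function.

Otherwise, separation gives a functional $\lambda$ with $\lambda(g)\le\inf_E\lambda<0$. By homogeneity there is a finite $c$ such that
$$-\lambda(f)\le c\max_i\sup_x\bigl(-P_i(\partial)f(x)\bigr)_+$$
for all smooth compactly supported $f$. The right side is a sublinear function of $(P_i(\partial)f)_i$. The Hahn–Banach and Riesz theorems, applied to continuous functions vanishing at infinity, give (4). Thus $\lambda$ is a certificate with $\lambda(g)<0$, a contradiction. □

**Lemma 4** Let $\Lambda$ be a certificate on a finite set $X$, with compactly supported measures. If $\Lambda$ is not a sum of certificates on subsets of $X$ of size at most $r$, then $C$ has an $r$-obstruction.

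*Proof.* Such sums form a convex cone. This cone is closed: along a convergent sequence, evaluation at $h$ bounds the total mass, so the measures for each subset converge vaguely along a subsequence and (4) passes to the limit.

Separation gives a smooth $g_0$ with $\Lambda(g_0)<0$ and $\lambda(g_0)\ge0$ for every certificate on at most $r$ points of $X$. We may take $g_0$ to be a polynomial of degree below $p$ near each point of $X$. For small $\delta$, the function $g=g_0+\delta h$ has $\Lambda(g)<0$, and it is $r$-consistent on $X$ by Lemmas 2 and 3. By (4), $\Lambda$ is nonnegative on smooth members of $\mathscr M_C$. □

### 5.2 One Inequality

**Proposition 1** If $P\ne0$ is not a signed power, then $\{T:\langle P,T\rangle\ge0\}$ has an $r$-obstruction for every $r$.

*Proof.* We first describe the certificates, using a division argument for exponential polynomials of the kind that goes back to Ritt (1929). Given a certificate with measure $w$, put
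$$\Phi(\xi)=\sum_yQ_y(\xi)e^{\xi^\top y}.$$
For real $\xi$ with $P(\xi)\ne0$ and real $t\neq0$, equation (4) gives
$$\int e^{it\xi^\top x}dw(x)=\frac{\Phi(it\xi)}{(it)^pP(\xi)}.$$
The left side is bounded, so the singularity at $t=0$ is removable. The right side is thus entire and is bounded by $c(1+|t|)^pe^{c|\operatorname{Im}t|}$. By the Paley–Wiener–Schwartz theorem (Hörmander 1983, Section 7.3), the image of $w$ under $x\mapsto\xi^\top x$ has compact support. Such $\xi$ span $\mathbb R^d$ and $w\ge0$, so $w$ has compact support. Consequently
$$\Phi(\xi)=P(\xi)\int e^{\xi^\top x}dw(x)\qquad\text{for all }\xi\in\mathbb C^d.$$

Let $\pi$ be an irreducible complex factor of $P$ with multiplicity $a$. Put $y$ and $y'$ in the same class if $\xi^\top(y-y')$ vanishes on the cone $\{\pi=0\}$. For distinct points, this happens only when $\pi$ is proportional to the real linear form $\xi^\top(y-y')$.

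Every derivative of $\Phi$ of order below $a$ vanishes on the cone. For $\xi$ in a dense subset of the cone, different classes have different values of $\xi^\top y$. Restrict each derivative to the line through such a $\xi$. Distinct exponentials are linearly independent over the polynomials, so each class contributes zero. By continuity we obtain:

$(*)$ The part of $\Phi$ contributed by each class vanishes to order $a$ on $\{\pi=0\}$. In particular, $\pi^a$ divides $Q_y$ if $y$ is alone in its class.

Write $P=GR$, where $G$ is a product of real linear forms and $R$ has no real linear factor. Take $G=1$ if the product is empty.

*Case 1: $R$ is not constant.* By $(*)$, $R$ divides every $Q_y$ in every certificate. Let $U$ be the open unit ball and $\rho$ a smooth probability density with compact support in $U$. Every nonzero constant-coefficient operator has a fundamental solution (Hörmander 1983, Section 7.3), so there is a smooth real $g_0$ with $R(\partial)g_0=-\rho$.

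Choose a smooth compactly supported $w\ge0$ with $G(-\partial)w=1$ on $U$. If $G=1$, a cutoff function will do. Otherwise take a polynomial solution, add a large constant and multiply by a cutoff. Put $\Lambda(f)=\int wP(\partial)f\,dx$, which is nonnegative on smooth members of the function space. On $U$ we have $P(-\partial)w=R(-\partial)1=0$, so $\operatorname{supp}\Lambda$ avoids $U$. Also,
$$\Lambda(g_0)=\int\bigl(G(-\partial)w\bigr)\,R(\partial)g_0\,dx=-1.$$

Near $\operatorname{supp}\Lambda$ we have $R(\partial)g_0=0$. Hence $P(\partial)g_0=0$ there, and every certificate on a finite subset of $\operatorname{supp}\Lambda$ annihilates $g_0$. By Lemmas 2 and 3, $(g_0+\delta h,\Lambda)$ is an $r$-obstruction for small $\delta>0$.

*Case 2: $R$ is constant.* Now $P$ has two nonproportional real linear factors. After a change of coordinates, $P=\xi_1^a\xi_2^bS$ with $a,b\ge1$, where $S$ is a constant times a product of linear forms proportional to neither $\xi_1$ nor $\xi_2$.

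In the plane of the first two coordinates, take the staircase polygon
$$\bigcup_{j=1}^n[0,sj]\times[0,n+1-j],\qquad n>r.$$
Each horizontal or vertical line through a vertex contains exactly one other vertex, its neighbor. Choose $s>0$ so that no difference of two vertices is parallel to the vector of a factor of $S$. Integrating $P(\partial)f$ over the polygon gives a certificate $\Lambda$ on the vertices, with
$$Q_y=\pm\xi_1^{a-1}\xi_2^{b-1}S.$$

Consider any certificate that omits a vertex. By $(*)$, its coefficients have the form $Q_y=SQ'_y$. Applying $(*)$ to $\xi_1$ and $\xi_2$ shows that, for neighboring vertices $y$ and $y'$,
$$Q'_ye^{\xi^\top y}+Q'_{y'}e^{\xi^\top y'}\in I,$$
where $I$ is the ideal of formal power series generated by $\xi_1^a$ and $\xi_2^b$. Exponentials are invertible power series. Starting at the omitted vertex and going around the polygon, we find $Q'_y\in I$ at every vertex.

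This property is preserved by sums. It fails for $\Lambda$, because $\xi_1^{a-1}\xi_2^{b-1}\notin I$. Lemma 4 applies. □

### 5.3 Two Inequalities

**Proposition 2** Let $v_1,v_2$ be independent and $s_1,s_2\in\{-1,1\}$. Suppose $p\ge3$, or $p=2$ and $s_1=s_2$. Then $\{T:s_1T(v_1)\ge0,\ s_2T(v_2)\ge0\}$ has an $r$-obstruction for every $r$.

*Proof.* Take $v_1,v_2$ to be coordinate vectors. It suffices to work in their plane, since functions can be extended as constants in the other coordinates. In this proof $(x,y)$ denotes a point of that plane. By negating functions, and reflecting $y$ if $p$ is odd, we may assume that $s_1=1$ and that $s_2=-1$ occurs only for even $p\ge4$.

*The staircase.* Let $n$ be large and let
$$c_0=(0,0),\quad c_1=(1,0),\quad c_2=(1,1),\quad c_3=(2,1),\ \dots,\ c_n.$$
Step $i$ has direction $u_i=c_i-c_{i-1}$, and carries the sign $s_1$ or $s_2$ of that direction. Define
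$$\begin{aligned}z_i&=c_{i-1}-u_i/4,&\varphi_i(t)&=f(z_i+tu_i)&&\text{if the sign is }+1,\\ z_i&=c_i+u_i/4,&\varphi_i(t)&=-f(z_i-tu_i)&&\text{if the sign is }-1.\end{aligned}$$
Segment $i$ is the set of points with $0\le t\le5/4$. On it, $\varphi_i^{(p)}$ is the signed derivative that the cone requires to be nonnegative. Put
$$\kappa(t)=(1-4t/5)_+^{p-1}-(1-4t)_+^{p-1},\qquad t\ge0.$$
Then $\kappa\ge0$, $\kappa(0)=0$ and $\kappa'(0)>0$. Taylor's formula gives
$$\int_0^\infty\kappa\,\varphi_i^{(p)}dt=a_if(c_i)-b_if(c_{i-1})+(\text{terms of order below }p\text{ at }z_i),\tag{5}$$
with $a_i,b_i>0$. A positive combination of these identities cancels $f(c_1),\dots,f(c_{n-1})$. It is a certificate $\Lambda$ on $X=\{c_0,c_n,z_1,\dots,z_n\}$ whose measures lie on the segments.

By Lemma 4, it is enough to refute a decomposition of $\Lambda$ into certificates on at most $r$ points of $X$. Suppose one exists. Write $\lambda$ for a typical summand and $w_1,w_2$ for its measures. We will repeatedly use one observation: if $\Lambda(f)=0$ and all the integrands in (4) are nonnegative for all summands, then all those integrals vanish.

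*The measures have compact support.* Take $f=f(x)$ with $f^{(p)}$ bounded, zero on the projection of the horizontal segments, and positive elsewhere. The observation confines $w_1$ to the vertical strip over that projection. Likewise, $w_2$ is confined to the horizontal strip determined by the vertical segments. Where $|y|$ is large, (4) now says $\partial_x^pw_1=0$. This forces the finite measure $w_1$ to vanish there. The same argument applies to $w_2$, so from now on any smooth test function is allowed.

*The case $p\ge3$.* For an integer $j$, take $f=\psi(x)(y-j)^2$, where $\psi^{(p)}\ge0$ is positive exactly on $(j+1/4,j+3/4)$. We have $\partial_y^pf=0$ because $p\ge3$. The only horizontal segment that can cross this strip is at height $j$, so $\Lambda(f)=0$. Within the strip, $w_1$ is therefore carried by that segment, and it is zero if there is no such segment. The symmetric statement holds for $w_2$.

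Next take smooth 1-periodic functions $\psi$ and $\beta$ with $\psi(t)=t^p/p!$ and $\beta(t)=t^2$ for $|t|\le1/3$, and with $\beta>0$ off the integers. Let $f=\psi(x)\beta(y)$. By the preceding paragraph, $\partial_x^pf=\beta(y)$ on $\operatorname{supp}w_1$ and $\partial_y^pf=0$ on $\operatorname{supp}w_2$. Also $\Lambda(f)=0$. Hence $w_1$ is carried by the horizontal lines of the integer lattice. Symmetrically, $w_2$ is carried by the vertical lines.

Let $\omega$ be the measure on one lattice line. By (4), its $p$th derivative is supported at lattice points and at the point $z_i$ on that line, if there is one. Horizontal and vertical derivatives of positive order cannot cancel each other. It follows that $\omega^{(p)}$ has order below $p$ at each of these points. At a lattice point other than $c_0$ and $c_n$, it is a point mass, whose contribution to (4) cancels that of the crossing line.

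Thus $\omega$ has a piecewise polynomial density with breaks only at these points. The density vanishes on the middle half of every unit interval that is not a step. It therefore vanishes off the segments.

On segment $i$, for $2\le i\le n-1$, the density $\omega_i(t)$ is consequently a linear combination of the two truncated powers in $\kappa$. The coefficient of $\varphi_i^{(p-1)}(0)$ in $\lambda$ is $-\omega_i(0+)\le0$. These coefficients add to zero over the summands, because $\kappa(0)=0$. Each is therefore zero, and so $\omega_i=\theta_i\kappa$ with $\theta_i\ge0$.

By (5), cancellation at the corners gives
$$\theta_ia_i=\theta_{i+1}b_{i+1},\qquad2\le i\le n-2.$$
So the numbers $\theta_2,\dots,\theta_{n-1}$ are all positive or all zero. If they are positive, then $\lambda$ involves each of $z_2,\dots,z_{n-1}$, because $\kappa'(0)\ne0$. This is impossible when $n>r+2$. Hence no summand involves $z_2$, although $\Lambda$ does. This is a contradiction.

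*The case $p=2$.* Here $s_1=s_2=1$, and $\Lambda$ involves only values. Its coefficient at $c_n$ is positive. We use the quadrant functions familiar from separate convexity (Matoušek and Plecháč 1998).

The points $z_i$ have the form $(j-1/4,j)$ or $(j+1,j-1/4)$. Each point of $X\setminus\{c_0\}$ is the apex of a closed quadrant containing no other point of $X$. The quadrant opens to the northwest for the first form, to the southeast for the second, and to the northeast for $c_n$.

Use coordinates $(x',y')$ centered at the apex and pointing into its quadrant. For small $a,b>0$, test with $(x'+a)_+(y'+b)_+$, mollifying each factor slightly. This function is separately convex and vanishes near the other points of $X$. Let $\gamma_0,\gamma_1,\gamma_2$ be the coefficients in $\lambda$ of the value and the two first derivatives at the apex. Then
$$\gamma_0ab+\gamma_1b+\gamma_2a\ge0.$$
Letting $a$ or $b$ tend to zero shows $\gamma_1,\gamma_2\ge0$. They add to zero over the summands, so both vanish, and then $\gamma_0\ge0$. Thus, away from $c_0$, every summand consists of nonnegative point masses.

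Choose a summand with positive mass at $c_n$. It involves at most $r$ points, and the two coordinates of each differ by at most $5/4$. For large $n$ there is therefore an integer $j\ge1$ such that each of its points has both coordinates below $j$ or both above $j+1$, with $c_n$ in the upper group.

Let $\psi$ be smooth, zero on $(-\infty,j]$, with $\psi''>0$ elsewhere. Let $\beta$ be smooth, zero on $[j+1,\infty)$, with $\beta''>0$ elsewhere. The separately convex function $\psi(x)\beta(y)+\beta(x)\psi(y)$ vanishes near the points of the summand. By (4), $w_1$ vanishes on $\{j<x<j+1\}$ and $w_2$ vanishes on $\{j<y<j+1\}$.

Finally, let $\chi$ be smooth, zero below $j$ and one above $j+1$. Equation (4) gives $\lambda(\chi(x)\chi(y))=0$. But this is the total mass of the upper group, which is positive. This contradiction completes the proof. □

## 6 CLASSIFICATION AND SCREENING

We now show that every remaining space has one of the obstructions just built.

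**Proposition 3** Under the hypotheses of Theorem 3, $\Omega$ has an $r$-obstruction for every $r$.

*Proof.* Translate so that $0\in\operatorname{int}\Omega$. If some normal cone has an extreme ray that is not generated by a signed power, apply Lemma 1 and Proposition 1. Assume from now on that all such extreme rays are generated by signed powers. It is enough to find a face of a normal cone whose dual is covered by Proposition 2.

*The case $p\ge3$.* The $p$th powers of up to four pairwise nonparallel nonzero vectors are linearly independent. Indeed, a product of $p$ linear forms can vanish at three of the vectors and not at the fourth.

Consider the convex cone of functionals that are bounded below on $\Omega$. By Assumption 1 it contains signed powers of two independent vectors, and hence their sum, which is not a signed power. The signed powers form a closed set, so some relative interior point of this cone is not a signed power either. That functional attains its infimum on $\Omega$, because a support function is subdifferentiable on the relative interior of its domain (Rockafellar 1970, Section 23). It therefore lies in a normal cone, which must have dimension at least two.

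Choose a face $F$ of this normal cone whose dimension is least among those of dimension at least two. Every ray in the relative boundary of $F$ is then extreme. If $\dim F\ge3$, a three-dimensional section through its relative interior would contain infinitely many pairwise nonproportional signed powers. This contradicts their linear independence. Thus $F$ is generated by signed powers of two independent vectors, and Proposition 2 applies.

*The case $p=2$.* Define
$$E_\pm=\{v:\pm T(v)\le1\text{ for all }T\in\Omega\}.$$
These sets are compact, symmetric and star-shaped about zero. Every normal is a sum of extreme normals at the same point, so
$$\Omega=\{T:T\le1\text{ on }E_+,\ \ T\ge-1\text{ on }E_-\}.$$

Suppose each of $E_\pm$ is a solid ellipsoid in its span, allowing $\{0\}$. Put $V=\operatorname{span}E_-$ and $W=\operatorname{span}E_+$. On $\Omega$, the value $T(v)$ is unbounded below for $v\notin V$ and unbounded above for $v\notin W$. Assumption 1 then gives $V+W=\mathbb R^d$, so $\Omega$ is a band, contrary to hypothesis.

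After a change of sign, we may therefore assume that $E_-$ is not an ellipsoid in its span $V$. Choose an inner product on $\mathbb R^d$ for which the least-volume centered ellipsoid in $V$ containing $E_-$ is the unit ball of $V$. The contact set
$$\Gamma=\{v\in E_-:\|v\|=1\}$$
spans $V$ (John 1948). It is not the whole unit sphere of $V$, since $E_-$ is star-shaped. The form $T_0=-\|\cdot\|^2$ belongs to $\Omega$. No negative square is normal there, because $0\in\Omega$. The normal cone at $T_0$ is thus generated by $\{v^2:v\in\Gamma\}$.

Choose a unit vector $e\in V$ that minimizes $\theta=\max_{v\in\Gamma}e^\top v$. Then $0<\theta<1$. At least two distinct vectors $v_1,v_2\in\Gamma$ attain the maximum, since rotating $e$ slightly away from a unique maximizer would reduce it. These two vectors are independent.

The form $\theta^2\|v\|^2-(e^\top v)^2$ is nonnegative on $\Gamma$. It exposes the face generated by the squares of
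$$\Gamma'=\{v\in\Gamma:e^\top v=\theta\}.$$
On $\Gamma'$, the linear form $\ell_i(v)=e^\top v/\theta-v_i^\top v$ equals $1-v_i^\top v$. It is nonnegative there and vanishes only at $v_i$. Within the face just found, $\ell_1\ell_2$ therefore exposes the face generated by $v_1^2$ and $v_2^2$. Proposition 2 applies with equal signs. □

An obstruction may involve derivatives or infinitely many points. The next lemma replaces it by finitely many values.

**Lemma 5** Suppose Assumption 1 holds and $(g,\lambda)$ is an $r$-obstruction. There is a finite set $\mathscr X$ on which $g$ is $r$-consistent and for which $g|_{\mathscr X}$ lies outside the closure of $\mathscr M_\Omega|_{\mathscr X}$.

*Proof.* Let $O\supset\operatorname{supp}\lambda$ be open with $g$ $r$-consistent on $O$. Let $Z\subset O$ be a compact neighborhood of $\operatorname{supp}\lambda$. Use the basis in Assumption 1 as coordinates. Let $X_\tau$ be the points of $\tau\mathbb Z^d$ within maximum-norm distance $p\tau$ of $Z$. For small $\tau$ we have $X_\tau\subset O$, and we claim that
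$$\sup_Z|m-g|\le c\Big(\max_{X_\tau}|m-g|+\tau^p\Big)\qquad\text{for all }m\in\mathscr M_\Omega,\tag{6}$$
with $c$ independent of $m$ and $\tau$.

Along each coordinate near $Z$, the $p$th divided differences of $m-g$ are bounded on one side, uniformly in $m$. This holds for smooth members by Assumption 1, and for the others by mollification. At a point $t$ between grid nodes, interpolate $m-g$ at $p$ consecutive nodes $t_j$ in two ways: with no node to the right of $t$, and with exactly one. Each error is a divided difference times $\prod_j(t-t_j)$. The two products have opposite signs and size $O(\tau^p)$, and the interpolation weights are bounded in terms of $p$. One interpolation thus gives an upper bound and the other a lower bound. Applying this to the coordinates in turn proves (6).

Suppose the conclusion failed for every small $\tau$ with $\mathscr X=X_\tau$. By (6), some $m_n\in\mathscr M_\Omega$ would converge to $g$ uniformly on $Z$. For a narrow mollifier $\rho$ we would have $\lambda(m_n*\rho)\to\lambda(g*\rho)$. Letting $\rho$ shrink contradicts (3). □

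*Proof of Theorem 1.* Proposition 3 and Lemma 5 show that statement 1 implies statement 3. Statement 2 trivially implies statement 1. Bands are 2-local by Theorem 2.

It remains to treat $p=1$. If $g$ is matched on every pair, the mean value theorem writes each difference $g(x)-g(x')$ as $T(x-x')$ for some $T\in\Omega$. Let $\sigma$ be the maximum of these finitely many linear forms. McShane's function
$$m(x)=\min_{x'\in\mathscr X}\{g(x')+\sigma(x-x')\}$$
equals $g$ on $\mathscr X$ and satisfies $m(x)-m(x')\le\sigma(x-x')$ everywhere. The derivatives of its mollifications therefore lie in the convex hull of those forms, so $m\in\mathscr M_\Omega$. □

*Proof of Theorem 3.* Take $g$ and $\mathscr X$ from Proposition 3 and Lemma 5, with $\mathscr X$ minimal under inclusion. Then $|\mathscr X|\ge2$. On every proper subset $Y$, the values of $g$ lie in the closure of the convex set $\mathscr M_\Omega|_Y$.

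The values of a strict function are interior to each of these sets. Mix $g$ with a small positive weight of a strict function. This preserves the conclusions of Lemma 5 and places $g|_Y$ in the interior of $\mathscr M_\Omega|_Y$ for every proper $Y$. All these properties survive small smooth compactly supported perturbations. We may thus also assume that no three of the points $(x,g(x))$, $x\in\mathscr X$, are collinear.

The lower convex hull of these points has an edge. Since $p\ge2$, we may add a linear function to $g$ so that its minimum over $\mathscr X$ is attained exactly at the two ends $z,z'$ of that edge. Let the experimental set be $\mathscr X\setminus\{z\}$, and choose $\mu\in\mathscr M_\Omega$ equal to $g$ there. Necessarily $\mu(z)\ne g(z)$. Set
$$x_0=\begin{cases}z&\text{if }\mu(z)>g(z),\\ z'&\text{if }\mu(z)<g(z).\end{cases}$$
In both cases $x_0$ is suboptimal for $\mu$.

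By $r$-consistency, the values and derivatives of $g$ are feasible in every $r$-point formulation for $x_0$. Their objective value is the sum in (1) at $m=\mu$. This is at most $\mathsf L$ with probability $1-\alpha$, which proves part 2.

For part 1, suppose that $m_n\in\mathsf M(x_0)$ converge to $\mu$ on the experimental set. Then $m_n(z')\to g(z)$. In the first case $\limsup m_n(z)\le g(z)<\mu(z)$, and in the second $\liminf m_n(z)\ge g(z)>\mu(z)$. Either way, suitable convex combinations of $m_n$ and $\mu$ converge to $g$ on all of $\mathscr X$, which is impossible.

Hence there is an $\eta>0$ such that every member of $\mathsf M(x_0)$ differs from $\mu$ by at least $\eta$ at some simulated solution. With probability tending to one,
$$L(x_0)\ge\frac{\eta^2\min_kn_k}{4\max_k\widehat\sigma_k^2}.$$
The right side diverges in probability, while $\mathsf L$ stays bounded. □

## 7 CONCLUDING REMARKS

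For $d\ge2$ and under Assumption 1, exact local interpolation conditions exist only for first-order spaces and bands. For the other spaces, adding stronger inequalities on triples or quadruples may improve a screening program, but no fixed group size makes it exact. The same limitation applies to interpolation conditions used in worst-case analysis of algorithms, including those for Lipschitz Hessians and for convex functions that are smooth in a non-Euclidean norm.

The classification concerns the structure of a formulation and gives no lower bound on running time. It does not exclude programs that introduce additional points, such as a full grid for separately convex functions, or variables shared by many solutions. It also does not cover Hölder conditions or constraints that mix derivatives of different orders. Finally, the gap in Theorem 3 may shrink as $r$ grows. Determining its size for a given space would tell a user how much screening power an $r$-point formulation gives up.
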